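# Temporal Logic Specifications in Linear Markov Games: A Universal Finite-Memory Learner for Teams and the Limits of Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether agents can learn to satisfy Linear Temporal Logic (LTL) specifications when they must generalise across states. We work in linear Markov games, where the state space may be infinite, the action sets are finite, and the transition kernel is exactly linear in finitely many features from a known countable dictionary. No mixing time, margin, or suitable discount factor is assumed.

For a cooperative team, any weighted combination of LTL formulae, and any fixed $\varepsilon>0$, our algorithm SECTOR almost surely outputs only $\varepsilon$-optimal finite-memory policies from some point on, in *every* linear game that has such a policy.

We then determine which objectives can be learnt on all linear games, using policies with any amount of memory. A team optimum can be learnt in the limit exactly for persistence objectives, and at some fixed rate exactly for safety objectives. Maximin policies can be learnt in the limit exactly for guarantee objectives, and zero-sum equilibria exactly for finitary ones. All guarantees are asymptotic.

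## 1 Introduction

Temporal logic allows a designer to say what a group of agents should achieve over an unbounded future. Reinforcement Learning (RL) allows the agents to find out how, without a model of their environment. Hammond et al. [6] argued that the combination is most useful when its correctness guarantees survive function approximation, since the states of a realistic system cannot be visited one by one.

It has remained unclear how far this is possible. In a finite environment a learner eventually discovers which transitions have probability zero, and hence which behaviours can be repeated forever. An approximate value function does not supply this information. A policy that errs on a tiny fraction of states may still violate its specification with probability one, so value estimates can converge while every policy extracted from them fails.

### 1.1 Related Work

Our starting point is ALMANAC [6], an actor-critic algorithm for teams with weighted LTL specifications. Its guarantee allows approximation error. However, it assumes a finite game, a product chain that is irreducible under every policy, and a discount factor suited to the unknown dynamics. We remove these assumptions, but require an exactly linear model.

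In finite Markov Decision Processes (MDPs), a formula is Probably Approximately Correct (PAC) learnable exactly when it is finitary [20] (see also [1]), whereas every formula is learnable in the limit [12, 15]. On general state spaces, the guarantees for reward-based methods in [9, 18] need a bound on the expected number of accepting visits along failing runs. Linear MDPs and games are a standard model of function approximation for rewards [8, 19], and have been used for finite-horizon safety [7].

Several of our tools adapt existing ideas. End components come from finite-state verification [3]. The link between absorbing sets and geometric convergence, and the treatment of repeated reachability by iterated stopping problems, appear in work on known models [13, 16, 17]. Our upper estimates count accepting visits instead of time steps, as does the patient critic of [6]. Preferring the earliest unrefuted hypothesis is Gold's method [5], and our category arguments follow work on consistent hypothesis testing [2, 4]. It is known that infinite MDPs can require infinite memory [10].

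### 1.2 Contribution

Our first result (Theorem 1) is a learner for full LTL in cooperative linear games. For a given accuracy, it succeeds in the limit on every game on which any method returning finite-memory policies could succeed. The main idea is that end components can be represented by *linear subspaces spanned by finitely many observed features*. They can therefore be learnt exactly, even though values can only be learnt approximately.

Our second result (Theorem 2) characterises what can be learnt without a condition on memory. The answers are four classes of the Manna–Pnueli hierarchy [14].

| Task, on all linear games | Possible exactly for |
|---|---|
| Converge to a team optimum, or to its value | persistence objectives |
| Converge to a team optimum at some fixed rate | safety objectives |
| Converge to a maximin policy against an opponent | guarantee objectives |
| Converge to a zero-sum equilibrium | finitary objectives |

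In particular, no algorithm is unconditionally correct for full LTL under linear function approximation.

Sections 2 and 3 set up the problem, Section 4 presents the algorithm, and Section 5 gives the classification. The positive results are proved in Appendix A, and the negative ones by the examples in Appendix B. We assume exact linear algebra and do not bound the time at which the guarantees take effect.

## 2 Preliminaries

All sets and functions are measurable. For functions, $\|\cdot\|$ is the supremum norm. Hats denote estimates.

### 2.1 Linear Markov Games

**Definition 1.** A **Markov game** is a tuple $G=(S,A,T,\zeta,L)$. Here $S$ is a standard Borel state space, $A$ is the product of the players' finite action sets, $T$ is a transition kernel, $\zeta$ is an initial distribution, and $L:S\to\Sigma$ is a labelling by a finite alphabet. A **joint policy** maps histories to distributions on $A$. It has **finite memory** if it is given by a finite set $M$, an initial element of $M$, and a kernel from $S\times M$ to $A\times M$.

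**Definition 2.** A **dictionary** is a sequence of functions $\phi_1,\phi_2,\ldots:S\times A\to[-1,1]$. The game is **linear** over it if, for some $d$ and some finite signed measures $\mu_1,\dots,\mu_d$,
$$T(\cdot\mid s,a)=\sum_{k\le d}\phi_k(s,a)\,\mu_k(\cdot).\tag{1}$$

This includes finite games and the usual model with known features. The dictionary may also list all bounded neural networks with rational weights, in which case the representation is unknown.

As in the global variant of [6], team members share their observations and a random seed. Each can therefore run the same computation and play its own part of the joint action.

### 2.2 Linear Temporal Logic

LTL formulae are built from atomic propositions, Boolean connectives, and the operators $\mathsf X$ and $\mathsf U$, from which $\mathsf F$ and $\mathsf G$ are derived. Each formula defines an $\omega$-regular subset of $\Sigma^\omega$.

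**Definition 3.** An **objective** is a function $f(\alpha)=\sum_j w[j]\,\mathbb 1(\alpha\models\psi^j)$ for finitely many LTL formulae $\psi^j$ and real weights $w[j]$. We rescale so that $\min f=0$ and $\max f\le1$.

A product of deterministic Muller automata gives an automaton $(Q,q_0,\delta)$ and a map $F:2^Q\to[0,1]$ such that $f=F(\mathrm{Inf})$. Here $\mathrm{Inf}$ is the set of automaton states visited infinitely often.

**Definition 4.** An $\omega$-regular language is a **safety** property if it is closed, a **guarantee** property if it is open, and **finitary** if it is both. It is a **persistence** property if it is recognised by a deterministic co-Büchi automaton, which accepts when its run eventually remains in a designated set. An objective belongs to one of these classes if every set $\{f\ge c\}$ does.

Examples of the four classes are $\mathsf Gp$, $\mathsf Fp$, $\mathsf Xp$, and $\mathsf{FG}p$. Each class is closed under non-negative weighted sums, and persistence contains the other three. The formula $\mathsf{GF}p$ belongs to none of them.

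## 3 Problem Statement

Let $J(\pi)$ be the expected value of $f$ under $\pi$, and let $J^*$ be its supremum over all joint policies. We call $\pi$ **$\varepsilon$-optimal** if $J(\pi)>J^*-\varepsilon$.

A **learner** is given $f$, $L$, the dictionary, and a countable algebra $B_1,B_2,\dots$ that generates the Borel sets of $S$. It is not given $d$, $\mu$, or $\zeta$. After observing $N$ transitions it outputs a policy $\pi_N$. We ask:

> When can a learner ensure that $\pi_N$ becomes optimal, or $\varepsilon$-optimal, knowing only that the game is linear?

Our algorithms need only to act and to reset the game. Our impossibility results also cover learners that can sample from any state and have unlimited computation.

**Definition 5.** The **product game** has state space $X=S\times Q$. Under action $a$ it moves from $(s,q)$ to $(s',\delta(q,L(s')))$, where $s'\sim T(\cdot\mid s,a)$. It starts at $(s_0,\delta(q_0,L(s_0)))$, whose law we also call $\zeta$. We write $P$ for its kernel and $Pg(x,a)$ for the expectation of $g$ at the next state.

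Let $\phi=(\phi_1,\dots,\phi_d)$. Every function $Pg$ is linear in the features $\Phi((s,q),a)=e_q\otimes\phi(s,a)$.

## 4 Subspace End-Component Testing and Optimal Reachability

SECTOR works in rounds $n=1,2,\dots$ with tolerance $\xi_n=2^{-\sqrt n}$. Between rounds it repeats its latest output.

### 4.1 Learning Bellman Backups

To draw a **sample**, we reset the game and play uniformly random joint actions, stopping after each transition with probability $1/2$. We keep the last transition and attach a uniformly random automaton state to its source. This gives independent product transitions $(x,a,x')$. Let $\nu$ be the law of $(x,a)$. The terms 'null' and 'almost every' refer to $\nu$ and its marginals.

**Lemma 1.** *From $n^5$ fresh samples in round $n$, one can choose $d_n$ so that, almost surely, $d_n$ is eventually equal to a deterministic $d$ for which (1) holds almost everywhere.*

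Round $n$ uses the first $d_n$ features. Given $g:X\to[0,1]$, a **regression** draws $\lceil n^3/\xi_n^2\rceil$ fresh samples, fits $g(x')$ to $\Phi(x,a)$ by minimum-norm least squares, and clips the fit to $[0,1]$. We call the result $\hat Pg$. Integrals against $\zeta$ are estimated from fresh batches of the same size. Each round makes polynomially many such estimates.

**Lemma 2.** *After discarding a set of states that no policy reaches with positive probability:*

1. *Neither $\zeta$ nor any $P(\cdot\mid x,a)$ gives mass to a null set, and every $\Phi(x,a)$ lies in the range of $\Lambda=\mathbb E_\nu[\Phi\Phi^\top]$.*
2. *Almost surely, for all large $n$, every estimate in round $n$ has uniform error at most $\xi_n/n$.*

Our recursions combine $P$ only with non-expansive operations. Thus $r$ nested regressions have total error at most $r\xi_n/n$.

### 4.2 Linear End Components

For $K\subseteq X$, define
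$$H^K_0=1,\qquad h^K_l=\mathbb 1_K\max_aH^K_l,\qquad H^K_{l+1}=Ph^K_l.$$
Then $H^K_l(x,a)$ is the greatest probability that the next $l$ states lie in $K$. These sequences decrease to limits satisfying $h^K=\mathbb 1_K\max_aH^K$ and $H^K=Ph^K$. Put $Z^K=\{h^K=1\}$.

A pair $(x,a)$ is **$K$-safe** if $H^K(x,a)=1$, or equivalently if $P(Z^K\mid x,a)=1$. The set $K$ is **transient** if $H^K=0$. In that case, under every policy, the run is almost surely outside $K$ infinitely often. Replacing $\max_a$ by the average under a memoryless policy $\sigma$ defines **$\sigma$-transience**.

**Lemma 3.** *The following hold, also with $\sigma$-averages in place of maxima.*

1. *If $g_k:X\to[0,1]$ converge pointwise to $g$, then $Pg_k\to Pg$ uniformly.*
2. *If $K$ is transient, then $\|H^K_l\|$ decays geometrically.*
3. *For every $K$, the set $K\setminus Z^K$ is transient.*

For a subspace $W$ of the feature space, let
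$$D_K(W)=\{x\in K:\Phi(x,a)\in W\text{ for some }a\}.$$
Let $\sigma_W$ choose uniformly among the actions with $\Phi(x,a)\in W$, or among all actions if there are none. We call $W$ **$K$-invariant** if $P(D_K(W)\mid x,a)=1$ whenever $\Phi(x,a)\in W$. For non-empty $C\subseteq Q$, write $K_C=S\times C$ and $D_C=D_{K_C}$.

**Definition 6.** A **linear end component of type $C$** is a $K_C$-invariant subspace $W$ such that $D_C(W)\setminus K_{\{q\}}$ is $\sigma_W$-transient for each $q\in C$.

From any state of $D_C(W)$, the policy $\sigma_W$ then achieves $\mathrm{Inf}=C$ almost surely.

The learner keeps a separate **archive** of samples $(x_k,a_k)$, adding one in each round. For a finite set $I$, let $W_I=\operatorname{span}\{\Phi(x_k,a_k):k\in I\}$. In round $n$ it declares:

- pair $k$ to be $K$-safe if $\hat H^K_n(x_k,a_k)\ge1-\xi_n$;
- $W_I$ to be $K$-invariant if $\hat P\mathbb 1_{X\setminus D_K(W_I)}(x_k,a_k)\le\xi_n$ for all $k\in I$;
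- $K$ to be transient (or $\sigma$-transient) if the corresponding $\hat H^K_n(x_k,a_k)$ is at most $2\xi_n$ for all $k\le n$.

**Lemma 4.** *Almost surely, whenever one of these tests is repeatedly applied to the same input, it errs only finitely often. The input may depend on the archive.*

**Lemma 5.** *Fix a finite-memory policy $\pi$ and a non-empty $C\subseteq Q$. Almost surely, some $W_I$ is a linear end component of type $C$ such that, under $\pi$, almost every run with $\mathrm{Inf}=C$ eventually remains in $D_C(W_I)$.*

### 4.3 Convergence and Correctness

End components give lower bounds on $J^*$ through optimal stopping. For $g:X\to[0,1]$, put
$$V_0=g,\qquad V_{l+1}=\max(g,\max_aPV_l),\qquad R_l(g)=\int V_l\,d\zeta,\qquad R(g)=\lim_lR_l(g).$$
Thus $R_l(g)$ is the largest value of $\mathbb E\,g(x_\tau)$ over policies and stopping times $\tau\le l$. The functional $R$ is non-expansive.

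**Lemma 6.** *Every policy satisfies $\mathbb E\limsup_tg(x_t)\le R(g)$. Almost surely, in all large rounds, $|\hat R_n(g)-R_n(g)|\le2\xi_n$, and acting and stopping greedily with respect to the fitted recursion gives $\mathbb E\,g(x_\tau)\ge R_n(g)-2\xi_n$.*

Lower bounds alone are not enough, because new subspaces may keep appearing that look valuable and have not yet been refuted. The learner needs a reason to stop looking, which upper bounds provide.

Fix $C=\{q_1,\dots,q_r\}$. For $q\in C$ and $u:X\to[0,1]$, let
$$y_0=0,\qquad y_{l+1}=\mathbb 1_{K_C}\max_aP\max(\mathbb 1_{K_{\{q\}}}u,\ y_l).$$
Write $O_{q,l}u=y_l$ and $O_qu=\lim_ly_l$. This is the value of moving to $q$ within $K_C$, in at least one step, and collecting $u$ there. Define
$$u^C_j=(O_{q_1}\cdots O_{q_r})^j\,1,\qquad U_j=R\big(\max_CF(C)\,u^C_j\big).$$
The function $u^C_j$ is the greatest probability of touring $C$ $j$ times without leaving it. In round $n$ we compute $\hat U_j$ by truncating every limit at $n$ steps and replacing $P$ by $\hat P$.

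**Lemma 7.** *We have $U_j\ge J^*$ and $U_j\to J^*$. For each fixed $j$, almost surely $\hat U_j\to U_j$ along the rounds in which it is computed.*

A **candidate** consists of an integer $j\ge1$ and a finite index set $I_C$ for each non-empty $C\subseteq Q$. Its payoff is
$$g(x)=\max\big(\{F(C):x\in D_C(W_{I_C})\}\cup\{0\}\big).$$
Fix an enumeration of all candidates in which the $n$th mentions only numbers up to $n$.

> **Algorithm 1: SECTOR, round $n$, with accuracy $\varepsilon$**
>
> 1. Select $d_n$ and extend the archive.
> 2. Among the first $n$ candidates, find the earliest for which every $W_{I_C}$ passes the tests for being an end component of type $C$, and
> $$\hat R_n(g)>\hat U_j-\varepsilon+1/j.\tag{2}$$
> 3. If there is none, output the uniform policy.
> 4. Otherwise, output the policy that follows the greedy stopping rule for $g$ and then plays $\sigma_{W_{I_C}}$ forever, for a set $C$ attaining $g(x_\tau)$. If $g(x_\tau)=0$, it continues uniformly.

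**Theorem 1.** *Let $f$ be any objective and let $\varepsilon>0$. Suppose that a linear Markov game has an $\varepsilon$-optimal finite-memory joint policy. Then, almost surely, all but finitely many outputs of SECTOR are $\varepsilon$-optimal finite-memory joint policies.*

*Proof (Sketch).* By Lemmas 5–7, some candidate with true end components satisfies (2) in the limit. The search is therefore eventually confined to finitely many candidates. On these, all tests become correct and all estimates converge, so (2) certifies the output. ∎

## 5 Limits of Learnability

We now drop the condition on memory and allow the learner to output arbitrary policies. In parts (c) and (d) below, two players move simultaneously, the first maximising $f$ and the second minimising it. The learner controls both during training.

**Theorem 2.** *Let $f$ be an objective. In each part, the stated property is required almost surely, on every linear game.*

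- **(a)** *Some learner achieves $J(\pi_N)\to J^*$ if and only if $f$ is a persistence objective. The same condition characterises consistent estimation of $J^*$.*
- **(b)** *There are a learner and a sequence $\varepsilon_N\to0$ with $J^*-J(\pi_N)=O(\varepsilon_N)$ if and only if $f$ is a safety objective. One can then take $\varepsilon_N=(\log N)^5/\sqrt N$. The implied constant may depend on the game and on the run of the learner.*
- **(c)** *Some learner achieves $\inf_{\pi'}J(\pi_N,\pi')\to\sup_\pi\inf_{\pi'}J(\pi,\pi')$ if and only if $f$ is a guarantee objective.*
- **(d)** *Some learner outputs pairs with $\sup_\pi J(\pi,\pi'_N)-\inf_{\pi'}J(\pi_N,\pi')\to0$ if and only if $f$ is finitary.*

For persistence objectives, a greedy scan replaces the enumeration of candidates. Let $c$ range over the positive values of $f$. Take $Q$ to be a product of co-Büchi automata for the sets $\{f\ge c\}$, and let $K_c\subseteq X$ correspond to the designated set of the automaton for $c$.

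> **Algorithm 2: persistence objectives, round $n$**
>
> 1. Select $d_n$ and extend the archive.
> 2. For each $c$, start with $W_c=\{0\}$. For $k=1,\dots,n$:
>    - stop the scan if $W_c$ is declared $K_c$-invariant and $K_c\setminus D_{K_c}(W_c)$ is declared transient, testing each distinct subspace only once;
>    - otherwise, if pair $k$ is declared $K_c$-safe, add $\Phi(x_k,a_k)$ to the generators of $W_c$.
> 3. Let $g(x)=\max(\{c:x\in D_{K_c}(W_c)\}\cup\{0\})$.
> 4. Output the estimate $\hat R_n(g)$ and the policy that follows the greedy stopping rule for $g$ and then plays $\sigma_{W_c}$ for $c=g(x_\tau)$, or uniformly if $c=0$.

For all other objectives, learning fails in a strong sense.

**Proposition 1.** *Suppose that $f$ is not a persistence objective. There are values $f_0<f_1$ and linear games $G_\theta$ and $G'_\theta$, for $\theta\in[0,1]$, with the following properties. Within each family the countable state space and the features are fixed, and only one agent has a choice of action.*

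1. *For uncountably many $\theta$, the game $G_\theta$ has $J^*=f_1$. Yet for each learner and all but countably many $\theta$, almost surely $J(\pi_N)=f_0$ for every $N$.*
2. *No estimator of $J^*$ converges to it in probability on every $G_\theta$.*
3. *No learner has $\liminf_NJ(\pi_N)\ge\sup\{J(\pi):\pi\text{ memoryless}\}$ almost surely on every $G'_\theta$.*

For $\mathsf{GF}p$, the first part gives games whose optimal probability is one while every policy the learner ever outputs has probability zero. Since only one agent acts, asking for a local optimum does not help. The third part shows that Theorem 1 cannot be extended to match the best finite-memory policy on every game.

## A Proofs

We use two facts repeatedly.

**Essential spans.** For $E\subseteq X\times A$, let $W(E)$ be the range of $\mathbb E_\nu[\mathbb 1_E\Phi\Phi^\top]$. It lies in the span of $\Phi(E)$, and it contains $\Phi(x,a)$ for almost every $(x,a)\in E$. By the law of large numbers, it is almost surely the span of the features of the archive pairs in $E$, and so of finitely many of them.

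**Linearity.** If $P(B\mid x,a)=1$ on $E$, then the same holds whenever $\Phi(x,a)$ is in the span of $\Phi(E)$. This is because $P\mathbb 1_{X\setminus B}$ is linear in $\Phi$.

**Proof of Lemma 1.** Call $d$ *adequate* if, for every $i$, there is $b\in\mathbb R^d$ with $\|b\|_1\le d$ and $T(B_i\mid\cdot)=\sum_{l\le d}b_l\phi_l$ almost everywhere. By (1), all large $d$ are adequate.

In round $n$, accept $d\le n$ if, for each $i\le n$, some $b$ with $\|b\|_1\le d$ satisfies
$$\Big|\hat{\mathbb E}\Big[\phi_k(s,a)\Big(\mathbb 1_{B_i}(s')-\sum_{l\le d}b_l\phi_l(s,a)\Big)\Big]\Big|\le\frac1n\qquad\text{for all }k\le n.$$
Let $d_n$ be the least accepted number, or $n$ if there is none.

By Hoeffding's inequality and the Borel–Cantelli lemma, the $2n^2$ empirical moments involved are eventually all within $1/(2n^2)$ of their means. So each adequate $d$ is eventually always accepted.

Suppose that $d$ is accepted infinitely often. For each $i$, compactness gives a vector $b$ whose residual $T(B_i\mid\cdot)-\sum_lb_l\phi_l$ is orthogonal to every $\phi_k$. The residual is itself a finite combination of the $\phi_k$, so it vanishes almost everywhere. Hence $d$ is adequate, and $d_n$ converges to the least adequate number.

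For that number, put $\mu(B)=\mathbb E[\phi\phi^\top]^+\,\mathbb E[\phi\,\mathbb 1_B(s')]$, where $^+$ denotes the pseudoinverse. For almost every $(s,a)$, the measures $T(\cdot\mid s,a)$ and $\phi(s,a)^\top\mu$ agree on a generating algebra, and so are equal. ∎

**Proof of Lemma 2.** (1) Let $S'$ be the set of states $s$ such that, for all $a$, equation (1) holds and $\phi(s,a)$ is in the range of $\mathbb E[\phi\phi^\top]$. Its complement is null.

The sampled state has law $\sum_t2^{-t-1}\nu_t$, where $\nu_t$ is the law of $s_t$ under uniform play. If $B$ is null, then $\nu_t(B)=0$ for all $t$. Thus $\zeta(B)=0$, and $T(B\mid\cdot)=0$ almost everywhere. It follows that $\mu(B)$ is orthogonal to the range of $\mathbb E[\phi\phi^\top]$, so $T(B\mid s,a)=0$ for every $s\in S'$. In particular, play starts and stays in $S'$, and we discard all other states. The claims pass to the product because the sampled automaton state is uniform.

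(2) Condition on everything before a regression in a round with $d_n=d$, so that its target $g$ is fixed. Write $Pg=\Phi^\top b$ with $b$ in the range of $\Lambda$, and let $\lambda$ be the least positive eigenvalue of $\Lambda$. If the empirical covariance is within $\lambda/2$ of $\Lambda$ in operator norm, then
$$\|\hat b-b\|_2\le\frac2\lambda\Big\|\hat{\mathbb E}\big[\Phi(x,a)\,(g(x')-Pg(x,a))\big]\Big\|_2.$$
The summands are independent, bounded, and centred. By Hoeffding's inequality, the uniform error exceeds $\xi_n/n$ with probability at most $c_1e^{-c_2n}$, for positive constants independent of $g$. The same holds for integrals against $\zeta$. A union bound within each round and Borel–Cantelli complete the proof. ∎

**Proof of Lemma 3.** (1) Dominated convergence gives pointwise convergence. The functions $Pg_k$ lie in a finite-dimensional space of bounded functions, where pointwise convergence is uniform.

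(2) By (1), $\|H^K_l\|\to0$. The recursion is monotone and positively homogeneous, so $\|H^K_{l+l'}\|\le\|H^K_l\|\,\|H^K_{l'}\|$. Hence the decay is geometric.

(3) Put $K'=K\setminus Z^K$ and $E_k=\{1-1/k<h^K<1\}$. The sets $E_k$ decrease to the empty set, so by (1) there is $k$ with $\|P\mathbb 1_{E_k}\|\le1/2$. Now
$$h^{K'}\le h^K\,\mathbb 1_{\{h^K<1\}}\le1-\tfrac1k\mathbb 1_{X\setminus E_k},$$
so $\|H^{K'}\|\le1-1/(2k)$. By (1) again, $\|H^{K'}_l\|<1$ for some $l$. Submultiplicativity then gives $H^{K'}=0$.

The same arguments apply to $\sigma$-averages. ∎

**Proof of Lemma 4.** Work on the event that Lemma 2(2) holds and the archive spans the range of $\Lambda$. For large $n$ we have $\|\hat H^K_n-H^K_n\|\le\xi_n$.

A safe pair has $H^K_n=1$ and passes. At an unsafe pair, $H^K_n$ tends to a limit below one, so the pair eventually fails.

If $W_I$ is invariant, then $P\mathbb 1_{X\setminus D_K(W_I)}$ vanishes at its generators, and the test passes. Otherwise, by linearity, this function is positive at some generator, and the test eventually fails.

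If $K$ is transient, Lemma 3(2) gives $\|H^K_n\|\le\xi_n$ for large $n$, and the test passes. Otherwise $H^K$ is a non-zero, non-negative linear function of $\Phi$, and so is positive at some archive pair. Since $H^K_n\ge H^K$, the test eventually fails. ∎

**Proof of Lemma 5.** Under $\pi$, the pairs $z_t=(x_t,m_t)$ form a Markov chain on $X\times M$. Let $u(z)$ be the probability, starting from $z$, of remaining in $K_C$ forever with $\mathrm{Inf}=C$. The set $Y=\{u=1\}$ is absorbing.

*The chain enters $Y$.* For each $\tau$, apply Lévy's zero–one law to the event that $\mathrm{Inf}=C$ and $x_t\in K_C$ for all $t\ge\tau$. At times $t\ge\tau$, its conditional probability is at most $u(z_t)$. Hence $u(z_t)\to1$ almost surely on $\{\mathrm{Inf}=C\}$.

Apply Lemma 3(1) to each of the finitely many memory values. This gives $k$ such that, from every state, the chain moves into $\{1-1/k<u<1\}$ with probability at most $1/2$. Almost surely it does not stay in that set forever. So it enters $Y$ almost surely on $\{\mathrm{Inf}=C\}$.

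*The subspace.* Let $Y_X\subseteq K_C$ be the projection of $Y$. Let $E$ consist of the pairs $(x,a)$ such that $\pi$ plays $a$ with positive probability at some $(x,m)\in Y$. Put $W=W(E)$, which almost surely has the form $W_I$.

Let $B$ be the null set of states $x$ having some $(x,a)\in E$ with $\Phi(x,a)\notin W$. Then $Y_X\setminus B\subseteq D_C(W)$. Since $Y$ is absorbing, $P(Y_X\mid\cdot)=1$ on $E$. Linearity and Lemma 2(1) give
$$P(Y_X\setminus B\mid x,a)=1\qquad\text{whenever }\Phi(x,a)\in W.\tag{3}$$
Thus $W$ is $K_C$-invariant. Runs almost surely avoid $B$, so almost every run with $\mathrm{Inf}=C$ eventually remains in $D_C(W)$.

*Recurrence.* Fix $q\in C$ and put $K=D_C(W)\setminus K_{\{q\}}$. Let $h(x)$ be the probability that $\sigma_W$ stays in $K$ forever from $x$.

Given $x\in Y_X\setminus B$, choose $m$ with $(x,m)\in Y$. From there, $\pi$ almost surely uses only pairs in $E$ at states outside $B$, and $\sigma_W$ gives each such action probability at least $1/|A|$. For some $t$, the policy $\pi$ reaches $q$ within $t$ steps with positive probability. The corresponding probability under $\sigma_W$ is at least $|A|^{-t}$ times as large. Hence $h<1$ on $Y_X\setminus B$, and by (3), $h<1$ on all of $K$. Lemma 3(3), applied to $\sigma_W$, shows that $K$ is $\sigma_W$-transient. ∎

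**Proof of Lemma 6.** Since $A$ is finite, $V=\lim_lV_l$ satisfies $V=\max(g,\max_aPV)$. Under every policy, $V(x_t)$ is therefore a bounded supermartingale dominating $g(x_t)$. This gives
$$\mathbb E\limsup_tg(x_t)\le\mathbb E\lim_tV(x_t)\le R(g).$$

By induction on $l$, we have $\|\hat V_l-V_l\|\le l\xi_n/n$, and the greedy rule with $l$ steps remaining earns at least $\hat V_l-l\xi_n/n$. Taking $l=n$ gives the other two claims. ∎

**Proof of Lemma 7.** By backward induction, $O_{q,l}u$ is the largest expected value of $u(x_\tau)$ over policies and stopping times $1\le\tau\le l$, where the payoff is zero unless $x_0,\dots,x_\tau\in K_C$ and $x_\tau\in K_{\{q\}}$. The operators are monotone and non-expansive. By Lemma 3(1), $O_{q,l}u\to O_qu$ uniformly for each $u$. Hence the truncated version of $U_j$ converges to $U_j$. Its estimation error is at most $(j|Q|+2)\xi_n$, which proves the last claim.

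Fix any policy. The conditional probability at time $t$ of then touring $C$ $j$ times within $K_C$ is at most $u^C_j(x_t)$. As in Lemma 5, Lévy's law gives $u^C_j(x_t)\to1$ almost surely on $\{\mathrm{Inf}=C\}$. So $f\le\limsup_t\max_CF(C)u^C_j(x_t)$ almost surely, and Lemma 6 gives $J^*\le U_j$.

Next, write $O=O_{q_1}\cdots O_{q_r}$. The functions $u^C_j$ decrease to a limit $u^C$. They satisfy $u^C_j=\mathbb 1_{K_C}\max_aPv_j$, where
$$v_j=\max\big(\mathbb 1_{K_{\{q_1\}}}O_{q_2}\cdots O_{q_r}u^C_{j-1},\ u^C_j\big)$$
also decreases in $j$. By Lemma 3(1), $u^C_j\to u^C$ uniformly. Therefore $Ou^C=u^C$, and $U_j\to R(\max_CF(C)u^C)$.

It remains to show that this limit is at most $J^*$. Given $\eta>0$, choose horizons $l_1,l_2,\dots$ such that, everywhere,
$$O_{q_1,l_i}\cdots O_{q_r,l_i}u^C\ge u^C-\eta2^{-i}.$$
Starting from $x$, play the corresponding finite-horizon tours in succession. By induction, the expected value of $u^C$ at the end of tour $i$, counted as zero after any failure, is at least $u^C(x)-\eta$. Since $u^C\le1$, all tours succeed with probability at least $u^C(x)-\eta$. In that event $\mathrm{Inf}=C$.

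Precede these policies by an optimal $l$-step stopping rule. This gives $J^*\ge R_l(\max_CF(C)u^C)-\eta$. Now let $l\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 1.** Let $\pi$ be an $\varepsilon$-optimal finite-memory policy. Lemma 5 gives sets $I_C$ whose payoff $g$ satisfies $f\le\limsup_tg(x_t)$ almost surely under $\pi$. By Lemma 6,
$$R(g)\ge J(\pi)>J^*-\varepsilon.$$
By Lemma 7, some $j$ satisfies $R(g)>U_j-\varepsilon+1/j$. Lemmas 4, 6, and 7 show that this candidate passes in every large round in which it is examined.

The selected candidate therefore eventually belongs to a fixed finite set. On that set, the tests are eventually correct, the estimates converge, and $1/j$ is bounded below by some $\eta>0$. The selected subspaces are then true end components, so the output earns at least $g(x_\tau)$ after stopping. By Lemma 6 and (2), its value is at least
$$\hat R_n(g)-4\xi_n>\hat U_j-\varepsilon+\eta-4\xi_n\ge J^*-\varepsilon+\eta-o(1).$$
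Its memory consists of the automaton state, a counter up to $n$, and the chosen set $C$. ∎

**Proof of Theorem 2, sufficiency.**

*(a)* Fix $c$, put $K=K_c$, and let $W^*$ be the essential span of the $K$-safe pairs. By linearity, every pair with features in $W^*$ is safe, so $D_K(W^*)\subseteq Z^K$. Every state of $Z^K$ has a safe action, so $Z^K\setminus D_K(W^*)$ is null. By Lemmas 2(1) and 3(3), $W^*$ is $K$-invariant and $K\setminus D_K(W^*)$ is transient.

Choose $k^*$ so that the safe pairs among the first $k^*$ archive entries span $W^*$. Eventually all tests on these entries, and on the subspaces they generate, are correct. From then on, the scan makes the same choices in every round and stops by iteration $k^*+1$. Thus $W_c$ stabilises at a $K_c$-invariant subspace for which $K_c\setminus D_{K_c}(W_c)$ is transient. The payoff $g$ also stabilises.

Under any policy, a run with $f\ge c$ eventually remains in $K_c$. By transience, it almost surely visits $D_{K_c}(W_c)$ infinitely often. Hence $f\le\limsup_tg(x_t)$ almost surely, and $J^*\le R(g)$. By invariance and Lemma 6, the output of round $n$ has value at least $R_n(g)-2\xi_n$. So both this value and $\hat R_n(g)$ converge to $R(g)=J^*$.

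*(b)* For a safety objective, choose automata that never re-enter their designated sets. Put $c(x)=\max(\{c:x\in K_c\}\cup\{0\})$. Along a run, $c(x_t)$ is non-increasing and bounds both $f$ and $g(x_t)$ from above.

Let $\tau$ be the first time at which $g(x_t)=c(x_t)$. Before $\tau$, the state lies in the transient set $K_c\setminus D_{K_c}(W_c)$ for $c=c(x_t)$. If $f$ has $r$ positive values, then $\tau>n$ requires at least $n/r$ consecutive steps in one of these sets. By Lemma 3(2) and a union bound, this has probability $O(n\rho^n)$ for some $\rho<1$, uniformly over policies. Therefore $J^*\le R_n(g)+O(n\rho^n)$, and round $n$ has error $O(\xi_n)$.

Once $d_n$ has stabilised, a round tests at most $d|Q|+1$ subspaces for each $c$, and so uses $O(n)$ regressions. A sample costs two transitions on average. Between the ends of rounds $n$ and $n+1$, we thus have almost surely $\xi_n^{-2}\le N=O(n^5\xi_n^{-2})$. It follows that $n=O(\log^2N)$ and $\xi_n=O((\log N)^5/\sqrt N)$.

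*(c)* Let $g(s,q)$ be the least value of $F(\mathrm{Inf})$ over all continuations from $q$. For a guarantee objective, $g(x_t)$ increases to $f$ along every run. Put $V_0=g$ and $V_{l+1}(x)=\operatorname{val}PV_l(x,\cdot,\cdot)$, where $\operatorname{val}$ is the value of a matrix game. These functions increase to a limit $V\ge g$ with $V=\operatorname{val}PV$.

By playing a measurable selection of optimal strategies in the matrix games $PV(x,\cdot,\cdot)$, the second player makes $V(x_t)$ a supermartingale. The maximin value is therefore at most $\int V\,d\zeta$.

Conversely, $\operatorname{val}$ is non-expansive. By the induction of Lemma 6, playing maximin strategies of the fitted recursion for $n$ steps ensures
$$\mathbb Ef\ge\mathbb E\,g(x_n)\ge\int V_n\,d\zeta-2\xi_n$$
against every opponent. The right-hand side tends to $\int V\,d\zeta$.

*(d)* If $f$ is finitary, then $f$ and $1-f$ are both guarantee objectives. By compactness, $f$ depends on a prefix of fixed length, so the game has a value by backward induction. Apply (c) to each player. ∎

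## B Examples

This appendix proves Proposition 1, which gives necessity in Theorem 2(a), and then necessity in the other three parts.

### B.1 Hub Games

**Lemma 8.** *In each case below there are values $f_0<f_1$ and words with the stated properties. The finite words $u,v,w$ have length at least two and the same last letter, and $z$ is ultimately periodic.*

1. *If $f$ is not a persistence objective, then $u$ followed by any infinite concatenation of copies of $v$ and $w$ has value $f_1$ when $w$ is used infinitely often, and $f_0$ otherwise.*
2. *If $f$ is not a safety objective, then $f(uv^\omega)=f_0$ and $f(uv^iz)=f_1$ for all $i\ge0$.*
3. *If $f$ is not a guarantee objective, then $f(uv^\omega)=f_1$ and $f(uv^iz)=f_0$ for all $i\ge0$.*

*Proof.* A *loop* is the set $\mathrm{Inf}$ of some word. Landweber's theorem [11] states that the language of a deterministic Muller automaton has a deterministic Büchi automaton if and only if every loop containing an accepting loop is accepting.

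In case 1, some language $\{f<c\}$ has no deterministic Büchi automaton. So there are loops $C\subseteq C'$ with $F(C)<F(C')$. Let $u$ lead to some $q\in C$, and let $v$ and $w$ be cycles at $q$ that visit exactly $C$ and $C'$ respectively.

In case 2, there is a word each of whose prefixes has an extension of larger value. Let $C$ be its loop, let $u$ be a prefix leading to some $q\in C$, and let $v$ be a cycle at $q$ visiting exactly $C$. Let $z$ be a continuation from $q$ of larger value. It can be taken ultimately periodic, since only its loop matters. Case 3 is symmetric.

Finally, replace $(u,v,w)$ by $(uvv,vv,wv)$. ∎

A **hub game** has a countable set of *hubs*, all labelled by the common last letter, and a fixed distribution of full support on them. Play first spells $u$, ending at a random hub. From a hub, it either *returns* along a finite word to a freshly drawn hub, or *exits* along an ultimately periodic word. Finitely many further states spell these words.

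In our examples, the probability of each of the finitely many options is a polynomial in a parameter $\theta$ of degree at most two. Its coefficients are bounded and depend only on the state and action. Taking the rescaled coefficients as features gives a linear game whose features do not depend on $\theta$.

Changing $\theta$ to $\theta'$ changes each transition law by at most $2|\theta-\theta'|$ in total variation. Hence:

> **(C)** The law of any experiment involving $N$ transitions changes by at most $2N|\theta-\theta'|$ in total variation.

### B.2 Objectives That Are Not Persistence Objectives

**Proof of Proposition 1.** Use the words of Lemma 8(1). The hubs are the rationals $y\in[0,1]$. Let $r(y)=b^{-4}$, where $b$ is the reduced denominator of $y$. The game $G_\theta$ has two actions:

- *Wait* returns along $v$.
- *Go* exits along $v^\omega$, which we call the trap, with probability $(y-\theta)^2/2$. Otherwise it returns along $w$ with conditional probability $r(y)$, and along $v$ with the remaining probability.

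A run *succeeds*, and earns $f_1$, if it uses $w$ infinitely often. Otherwise it earns $f_0$.

*The value.* Let $\Theta=\{\theta:\inf_y(y-\theta)^2/r(y)=0\}$. This is a $G_\delta$ set containing the rationals, so it is comeagre and uncountable. It contains no quadratic irrational, since these satisfy $|y-\theta|\ge c_\theta/b^2$ for some $c_\theta>0$.

Suppose that $\theta\in\Theta$. In stage $i$, choose $y$ with $(y-\theta)^2/r(y)\le\eta2^{-i}$, and play *go* only at $y$ until $w$ is used. This stage falls into the trap with probability at most $\eta2^{-i}$. As $\eta$ is arbitrary, $J^*=f_1$.

Suppose that $\theta\notin\Theta$. Then at each step the probability of the trap is at least a fixed positive multiple of the probability of $w$. Success has probability zero, so $J^*=f_0$.

*Part 1.* Fix a policy $\pi$, and let $\mathbb E^\pi_\circ$ refer to the game with the trap removed, which does not depend on $\theta$. Let $y_1,y_2,\dots$ be the hubs at which *go* is played. Then
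$$\Pr{}^\pi_\theta(\text{success})=\mathbb E^\pi_\circ\Big[\mathbb 1_{\text{success}}\prod_i\big(1-(y_i-\theta)^2/2\big)\Big]\le\Pr{}^\pi_\circ(\text{success and }y_i\to\theta).$$
The events on the right are disjoint for distinct $\theta$. Hence $\sum_\theta\Pr^\pi_\theta(\text{success})\le1$.

There are only countably many finite transcripts. Let $\pi(\omega,k)$ be the learner's output on the $k$th transcript when its seed is $\omega$, and put
$$m(\theta)=\sum_{k\ge1}2^{-k}\,\mathbb E_\omega\Pr{}^{\pi(\omega,k)}_\theta(\text{success}).$$
The sum of $m$ over any finite set of parameters is at most one, so $m$ vanishes outside a countable set. Where it vanishes, almost surely every output has value $f_0$.

*Part 2.* Continuous functions $p_N:[0,1]\to[0,1]$ cannot tend to one on a dense set and to zero on a comeagre set. Indeed, the set where $p_N>1/2$ infinitely often would be a dense $G_\delta$, and would meet the comeagre set by Baire's theorem.

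Let $p_N(\theta)$ be the probability that the $N$th estimate is below $(f_0+f_1)/2$. This is continuous by (C). Consistency would make it tend to one at the quadratic irrationals and to zero on $\Theta$, which is impossible.

*Part 3.* Form $G'_\theta$ by letting $u$ end at one additional state with the label of a hub. There, *wait* returns along $v$, while *go* exits along $v^\omega$ or $w^\omega$ with equal probabilities. Let $p_N(\theta)$ be the expected probability that $\pi_N$ waits at this state, which is continuous by (C). Suppose that the learner has the stated guarantee.

For rational $\theta$, the memoryless policy that plays *go* only at the hub $\theta$ earns $f_1$. This forces $p_N(\theta)\to1$. For all but countably many $\theta$, the argument of Part 1 shows that the outputs earn only $f_0$ after waiting, whereas playing *go* at once earns $(f_0+f_1)/2$. This forces $p_N(\theta)\to0$, contradicting the observation in Part 2. ∎

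### B.3 Arbitrarily Slow Convergence

**Proof of Theorem 2(b), necessity.** Use the words of Lemma 8(2). Given positive $\varepsilon_N\to0$, choose a non-increasing sequence $\eta_k\in(0,1]$ with $\eta_k\to0$ and $\eta_N/\varepsilon_N\to\infty$.

The hubs are the pairs $(y,k)$ with $y\in[0,1]$ rational and $k\ge1$ an integer. *Wait* returns along $v$. *Go* enters the trap $v^\omega$ with probability
$$p_\theta=\big((y-\theta)^2+\eta_kk^{-4}\big)/2.$$
Otherwise it *wins*, by exiting along $z$, with conditional probability $k^{-4}$, and returns along $v$ with the remaining probability.

Playing *go* only at one hub with $k\ge2$ and $(y-\theta)^2\le\eta_kk^{-4}$ wins with probability at least $1-2\eta_k$. So $J^*=f_1$ for every $\theta\in[0,1]$.

Let $\theta'=\theta+2N^{-2}$. At every hub,
$$\max(p_\theta,p_{\theta'})\ge\tfrac12\big(N^{-4}+\eta_kk^{-4}\big)\ge\tfrac12\eta_Nk^{-4},$$
as one sees by treating $k\le N$ and $k>N$ separately. Consider the game in which both traps are applied independently. At each step, its trap probability is at least $\eta_N/2$ times its winning probability. Every policy therefore wins it with probability at most $1/(1+\eta_N/2)\le1-\eta_N/3$.

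Write the winning probabilities as expectations of products in the trap-free game, as in B.2. Applying $a+b-1\le ab$, which holds for $a,b\in[0,1]$, gives
$$\Pr{}^\pi_\theta(\text{win})+\Pr{}^\pi_{\theta'}(\text{win})\le2-\eta_N/3.$$
Thus every policy has error at least $(f_1-f_0)\eta_N/6$ at one of the two parameters.

Let $b_N(\theta)$ be the probability that $\pi_N$ has an error this large in the game with parameter $\theta$. By (C), $b_N(\theta)+b_N(\theta')\ge1-4/N$. Integrating gives $\liminf_N\int_0^1b_N\ge1/2$. By the reverse Fatou lemma, some $\theta$ has $\limsup_Nb_N(\theta)\ge1/2$. In that game, with probability at least $1/2$, the error is at least $(f_1-f_0)\eta_N/6$ infinitely often. It is therefore not $O(\varepsilon_N)$. ∎

### B.4 Playing Against an Opponent

**Proof of Theorem 2(c) and (d), necessity.** Use the words of Lemma 8(3). Let $\theta$ lie in the middle-thirds Cantor set, and let the hubs be its bounded gaps $(y^-,y^+)$.

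At a hub, the first player names an endpoint $y\in\{y^-,y^+\}$. Simultaneously, the second player *passes* or *challenges*. A pass returns along $v$. After a challenge, play:

- exits along $v^\omega$, a *win*, with probability $(\theta-y^-)(\theta-y^+)/2$;
- exits along $z$, a *loss*, with probability $(\theta-y)^2/16$;
- returns along $v$ otherwise.

The first probability is non-negative because $\theta$ lies outside the gap. The first player earns $f_1$ unless there is a loss.

If the first player names the endpoint nearer to $\theta$, then at each step a loss is at most one eighth as likely as a win. This policy loses with probability at most $1/8$ against every opponent.

Now fix a gap, and consider the opponent who challenges exactly there. When $\theta$ is an endpoint of this gap, a win is impossible, and each naming of the other endpoint loses with a fixed positive probability. In the game with the exits removed, the gap is almost surely visited infinitely often, so at least one endpoint is named there infinitely often. The product formula of B.2 therefore gives, for every policy $\pi$,
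$$\Pr{}^\pi_{y^-}(\text{loss})+\Pr{}^\pi_{y^+}(\text{loss})\ge1.\tag{4}$$

Let $e_N(\theta)$ be the supremum, over these countably many opponents, of the expected loss probability of $\pi_N$. By (C), the expected probability of a loss within $t$ steps is continuous in $\theta$. So $e_N$ is lower semicontinuous.

A successful learner has $\limsup_Ne_N(\theta)\le1/8$ for every $\theta$. The closed sets
$$\Theta_m=\{\theta:e_N(\theta)\le1/4\text{ for all }N\ge m\}$$
then cover the Cantor set. By Baire's theorem, some $\Theta_m$ has non-empty relative interior, and so contains both endpoints of arbitrarily short gaps. For such a gap, (4) and (C) give
$$\tfrac12\ge e_m(y^-)+e_m(y^+)\ge1-2m(y^+-y^-),$$
which fails when the gap is short enough. This proves necessity in (c).

Finally, if the quantity in (d) tends to zero, then each player's output is asymptotically maximin for its own objective. By (c), both $f$ and $1-f$ are guarantee objectives, so $f$ is finitary. ∎
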